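# Only the Stable Score Retargets SGD with Momentum under Heavy-Tailed Gradient Noise

Claude

*Autonomous unpublished manuscript*

## Abstract

A common response to heavy-tailed gradient noise is to pass the momentum through a bounded nonlinearity. For $\alpha$-stable noise, Şimşekli, Zhu, Teh and Gürbüzbalaban found a nonlinearity whose continuous-time dynamics preserves the Gibbs distribution: the score of the stable law. They called the result fractional underdamped Langevin dynamics (FULD). We prove a converse. In a class containing every smooth clipping, saturating and redescending rule, this score is, up to a constant factor, the only nonlinearity that *has a stationary distribution* on all smooth losses growing at least like $|\mathbf x|^{1/2}$. For any other choice, there is a single such loss on which the method diverges for every learning rate, friction and initialization. The proof shows that three plane waves of arbitrarily small amplitude turn any mismatch between the nonlinearity and the noise into steady uphill motion. We then determine the price of retargeting. Uniformly in time, FULD is close to a *Brownian* Langevin diffusion whose clock is set by the Fisher information of the stable law. In particular, it leaves local minima at the Eyring–Kramers rate, so the fast escapes associated with heavy tails are lost.

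## 1. Introduction

Many algorithms for minimizing a non-convex loss $f:\mathbb R^d\to\mathbb R$ have the form

$$\mathbf v^{k+1}=(1-\gamma\Delta t)\mathbf v^k-\Delta t\,\nabla\tilde f_{k+1}(\mathbf x^k),\qquad \mathbf x^{k+1}=\mathbf x^k+\varepsilon\Delta t\,\varphi(\mathbf v^{k+1}).$$

Here $\nabla\tilde f_k$ is a stochastic gradient, $\gamma$ is the friction, $\varepsilon$ is the learning rate, and $\varphi:\mathbb R\to\mathbb R$ acts on each coordinate. The identity gives SGD with momentum. Bounded choices give clipped and sign-like methods.

Following Şimşekli et al. (2020), we model heavy-tailed gradient noise by a symmetric $\alpha$-stable Lévy motion $\mathrm L^\alpha_t$ with independent components, where $0<\alpha<2$:

$$\mathrm d\mathbf v_t=-(\gamma\mathbf v_t+\nabla f(\mathbf x_t))\,\mathrm dt+\gamma^{1/\alpha}\,\mathrm d\mathrm L^\alpha_t,\qquad \mathrm d\mathbf x_t=\varepsilon\varphi(\mathbf v_t)\,\mathrm dt.\tag{1}$$

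The factor $\gamma^{1/\alpha}$ fixes the unit of momentum. With no force, each component of $\mathbf v_t$ has a stable stationary density $\psi=e^{-g_\alpha}$ that does not depend on $\gamma$.

Şimşekli et al. showed that the choice $\varphi=g_\alpha'$, which gives FULD, preserves the Gibbs distribution. They noted that it resembles gradient clipping. This raises two questions.

1. Does the precise shape of $g_\alpha'$ matter, or will any rule that tames large momenta do?
2. Does the retargeted dynamics keep the short escape times that make heavy tails attractive? Escape times in the underdamped setting are listed as an open problem in their paper.

**Contributions:** Theorem 1 answers the first question. Every other nonlinearity in a broad class diverges on some smooth coercive loss, and no tuning of $\varepsilon$ and $\gamma$ prevents this. Thus the weak requirement that stationary distributions always exist already forces exact Gibbs sampling. Theorem 2 and Corollary 2 answer the second question for FULD, in the negative and with the sharp prefactor.

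## 2. Technical Background & Related Work

Each component of $\mathrm L^\alpha_t$ has characteristic function $e^{-t|\omega|^\alpha}$ and Lévy measure $\nu(\mathrm dz)=c_\alpha|z|^{-1-\alpha}\mathrm dz$. The density $\psi$ has characteristic function $e^{-|\omega|^\alpha/\alpha}$.

We use the following classical facts (Zolotarev, 1986). The density $\psi$ is smooth, even and positive. On $(0,\infty)$ it is real-analytic and $\psi'<0$. At infinity it has an asymptotic expansion with leading term $cv^{-1-\alpha}$, which can be differentiated termwise. Hence $g_\alpha'$ is odd, positive on $(0,\infty)$ and bounded with all its derivatives, and $g_\alpha'(v)\sim(1+\alpha)/v$.

**Nonlinear momentum.** Guarantees for clipped, normalized and sign methods under heavy tails typically bound the gradient norm (Cutkosky & Mehta, 2021; Yu et al., 2026). They do not locate the iterates in the long run. Azizian et al. (2024) describe the long-run law of SGD under sub-Gaussian noise. Wang et al. (2022) show that truncated heavy-tailed SGD prefers wide minima. Makras & Sabanis (2026) obtain Gibbs invariance for a Muon-type nonlinearity by designing the injected noise, whereas in (1) the noise is given. We know of no earlier characterization of the nonlinearities for which (1) is stable.

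**Escape times.** Overdamped dynamics with small stable noise leaves a well in polynomial time (Imkeller & Pavlyukevich, 2006; see Nguyen et al., 2019, for SGD). With Brownian noise, the Eyring–Kramers law holds for overdamped dynamics (Helffer et al., 2004; Bovier et al., 2005) and for underdamped dynamics (Lee et al., 2025). Blassel (2026) proves overdamped limits on finite time intervals for general kinetic energies with Brownian noise. Bao & Wang (2024) prove $L^2$-exponential ergodicity for Hamiltonian systems with stable noise. Our comparison allows stable noise and remains accurate at exponentially long times.

**Ratchets.** Out of equilibrium, an asymmetric periodic potential is generally expected to produce a current (Reimann, 2002). Such currents have been found for Lévy noise (Dybiec et al., 2008; Pavlyukevich et al., 2010). This "ratchet principle" has exceptions (Metzger et al., 2024), so the existence of a current for a given $\varphi$ needs proof.

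We borrow several ideas:

- perturbed test functions (Papanicolaou et al., 1977);
- expansion of a current in the amplitude of the potential (e.g., Zhen & Pruessner, 2022);
- transport by a spatially modulated temperature (Büttiker, 1987);
- the use of many copies of a system to force the Gibbs form, as in the theory of complete passivity (Pusz & Woronowicz, 1978).

## 3. Rigidity of Fractional Underdamped Langevin Dynamics

A *loss* is a function $f\in C^\infty(\mathbb R^d)$ whose derivatives of order at least two are bounded, and which satisfies $f(\mathbf x)\ge c|\mathbf x|^{1/2}-C$ for some $c,C>0$. In particular, $e^{-f/T}$ is integrable for every $T>0$.

A nonlinearity $\varphi\not\equiv0$ is *admissible* if it is smooth, odd, bounded with all its derivatives and nonnegative on $[0,\infty)$, and if one of the following holds.

- **(A)** For some $v^\sharp\in(0,\infty]$, it is nondecreasing on $[0,v^\sharp)$ and nonincreasing on $[v^\sharp,\infty)$.
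- **(B)** It is real-analytic on $(0,\infty)$ and takes every sufficiently small positive value at most twice.

Condition (A) covers $\tanh v$, $v/\sqrt{1+v^2}$, $v/(1+v^2)$, and mollifications of clipping and of the sign function. Condition (B) covers $g_\alpha'$ and its dilations. All proofs are in the supplementary document.

### 3.1 The matched nonlinearity

The following is the result of Şimşekli et al. (2020), written with a learning rate.

**Proposition 1.** *Let $\varphi=cg_\alpha'$ with $c>0$. For every loss and all $\varepsilon,\gamma>0$, the probability measure*

$$\pi(\mathrm d\mathbf x,\mathrm d\mathbf v)\propto e^{-f(\mathbf x)/(c\varepsilon)}\prod_j\psi(v_j)\,\mathrm d\mathbf x\,\mathrm d\mathbf v$$

*is invariant for (1).*

The learning rate is therefore the temperature, and $\pi$ concentrates on the global minimizers as $\varepsilon\to0$.

### 3.2 All other nonlinearities

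Our main result is the following.

**Theorem 1.** *Let $0<\alpha<2$, and let $\varphi$ be admissible and not a multiple of $g_\alpha'$. There is $d_0$ such that the following statements hold in every dimension $d\ge d_0$.*

**(a)** *There is a loss $f$ with bounded gradient such that, for all $\varepsilon,\gamma>0$ and every initial state, $f(\mathbf x_t)\to\infty$ in probability. In particular, (1) has no invariant probability measure for any $\varepsilon,\gamma$.*

**(b)** *Given $\varepsilon,\gamma,\delta>0$ and $n\ge1$, there is a loss $f$, with all derivatives of orders $1,\dots,n$ bounded by $\delta$, such that from every initial state*

$$\liminf_{t\to\infty}f(\mathbf x_t)/t>0\quad\text{almost surely.}$$

**(c)** *Given $\gamma,\Delta>0$, there are a strictly convex loss $U$ and $1$-Lipschitz losses $f_\varepsilon$ with $\|f_\varepsilon-U\|_\infty=O(\varepsilon)$ such that, for all small $\varepsilon$ and every initial state,*

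$$\liminf_{t\to\infty}\frac1t\int_0^tf_\varepsilon(\mathbf x_s)\,\mathrm ds\ge\min f_\varepsilon+\Delta\quad\text{almost surely.}$$

In part (c), a vanishing perturbation of a convex loss holds one coordinate far from its optimal value for most of the time. On the same losses, the invariant law of FULD concentrates at the minimizer of $U$.

Proposition 1 and part (a) immediately give a characterization.

**Corollary 1.** *For admissible $\varphi$, the following are equivalent.*

1. *For every loss in every dimension, (1) has an invariant probability measure for some $\varepsilon,\gamma$.*
2. *For every loss in every dimension and all $\varepsilon,\gamma$, (1) has an invariant probability measure whose position marginal is a Gibbs distribution of $f$.*
3. *$\varphi=cg_\alpha'$ for some $c>0$.*

To prove Theorem 1, we add to the loss a ripple $2\theta\sum_{j=1}^3\sin(k_j\cdot\mathbf x)$ with $k_1+k_2+k_3=0$. It produces a mean velocity $J\theta^3+O(\theta^4)$. If $J\ne0$, this overcomes a confining force of size $\theta^4$.

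The main step is to show that $J$ cannot vanish for all wave vectors. We spread two of the waves over $N$ auxiliary coordinates. As $N\to\infty$, these coordinates act as a Gaussian heat bath. The leading term of $J$ then becomes an explicit linear functional of the defect $g_\alpha'-\lambda\varphi$, for a constant $\lambda>0$ determined by $\varphi$. We show that these functionals can all vanish only if the defect does.

### 3.3 Escape times

Now let $\varphi=g_\alpha'$, and let $I_\alpha=\int(g_\alpha')^2\psi$ be the Fisher information. Write $\mathcal P_t$ for the semigroup of (1) and $\mu\propto e^{-f/\varepsilon}$ for the position marginal of $\pi$. Let $\mathcal D=\varepsilon\Delta-\nabla f\cdot\nabla$ be the generator of

$$\mathrm d\mathbf y_t=-\nabla f(\mathbf y_t)\,\mathrm dt+\sqrt{2\varepsilon}\,\mathrm d\mathrm B_t.$$

**Theorem 2.** *There is $C=C(\alpha,d)$ such that, for every loss with $\|\nabla^2f\|\le K$, all $\varepsilon,\gamma>0$ and all $h=h(\mathbf x)\in C_c^\infty(\mathbb R^d)$,*

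$$\sup_{t\ge0}\big\|\mathcal P_th-e^{(I_\alpha\varepsilon t/\gamma)\mathcal D}h\big\|\le C\Big(\frac{\sqrt{\varepsilon K}}{\gamma}\|h\|+\frac\varepsilon\gamma\|\nabla h\|+\frac{\varepsilon}{\gamma^2}\|\mathcal Dh\|\Big),$$

*where the norms are those of $L^2(\pi)$.*

The bound involves no spectral gap and no barrier height, so it resolves exponentially slow transitions. Call a bounded open set $W$ a *well* if its depth $\Delta_W=\min_{\partial W}f-\inf_Wf$ is positive.

**Corollary 2.** *Fix a loss and a well $W$. Start FULD from $\pi$ and $\mathbf y_t$ from $\mu$, both conditioned on the position lying in $W$. As $\varepsilon\to0$:*

**(a)** *For every $\delta\in(0,\Delta_W)$, the probability that $\mathbf x_t$ leaves $W$ before time $e^{(\Delta_W-\delta)/\varepsilon}$ tends to zero, uniformly in $\gamma$.*

**(b)** *For fixed $\gamma$,*

$$\sup_{t\ge0}\big|\mathbb P(\mathbf x_t\in W)-\mathbb P(\mathbf y_{I_\alpha\varepsilon t/\gamma}\in W)\big|=O(\sqrt\varepsilon).$$

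**(c)** *Suppose that $\liminf_{|\mathbf x|\to\infty}|\nabla f|>0$ and that $f$ has exactly three critical points, all nondegenerate: a global minimum, a higher local minimum $\mathbf m$, and a saddle $\mathbf s$ with a single negative Hessian eigenvalue $-\lambda_{\mathbf s}$. Let $W$ be a small ball around $\mathbf m$. For fixed $\gamma$, we have $\sup_{t\ge0}|\mathbb P(\mathbf x_t\in W)-e^{-\Gamma_\varepsilon t}|\to0$, where*

$$\Gamma_\varepsilon=\frac{I_\alpha\varepsilon}{\gamma}\,\frac{\lambda_{\mathbf s}}{2\pi}\sqrt{\frac{\det\nabla^2f(\mathbf m)}{|\det\nabla^2f(\mathbf s)|}}\;e^{-(f(\mathbf s)-f(\mathbf m))/\varepsilon}.$$

The tail index enters the escape rate only through $I_\alpha$.

### 3.4 Connections to existing approaches

**Clipping.** Since $g_\alpha'$ vanishes at infinity, Theorem 1 applies to every monotone admissible rule. The resemblance between FULD and clipping therefore does not extend to their long-run behavior. This is consistent with known bounds on the gradient norm, because the losses in part (b) have small gradients everywhere.

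**The temperature in FULD.** Şimşekli et al. write FULD with noise $(\gamma/\beta)^{1/\alpha}\mathrm d\mathrm L_t^\alpha$ and a kinetic energy that does not depend on $\beta$. In our units this is $\varphi(v)=g_\alpha'(\beta^{-1/\alpha}v)$. The ratio $\varphi/g_\alpha'$ tends to $\beta^{-1/\alpha}$ at zero and to $\beta^{1/\alpha}$ at infinity, so Theorem 1 applies whenever $\beta\neq1$. The kinetic energy must thus be rescaled with the noise. This agrees with the proof of their general invariance theorem, which uses the density $e^{-\beta g}$.

## 4. Conclusion and Future Directions

Among admissible nonlinearities, stability on all losses singles out FULD, and FULD crosses barriers at the Brownian rate. No member of this family combines universal stability with polynomial escape times.

Our results concern continuous time and smooth bounded $\varphi$. They do not cover the identity, or clipping and sign without mollification. The dimension $d_0$ is not explicit, and we do not know whether $d_0=1$ suffices. The counterexamples are weakly confining, and Theorem 1 makes no claim about strongly dissipative losses. Finally, the sharp rate in Corollary 2(c) concerns occupation probabilities. Its analogue for first hitting times remains to be proved.

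## References

- Azizian, W., Iutzeler, F., Malick, J., Mertikopoulos, P. (2024). What is the long-run distribution of stochastic gradient descent? A large deviations analysis. arXiv:2406.09241.
- Bakry, D., Gentil, I., Ledoux, M. (2014). *Analysis and Geometry of Markov Diffusion Operators*. Springer.
- Bao, J., Wang, J. (2024). $L^2$-exponential ergodicity of stochastic Hamiltonian systems with $\alpha$-stable Lévy noises. arXiv:2401.07668.
- Blassel, N. (2026). Overdamped limits for Langevin dynamics with position-dependent coefficients via $L^2$-hypocoercivity. arXiv:2602.16924.
- Bovier, A., Gayrard, V., Klein, M. (2005). Metastability in reversible diffusion processes II. *J. Eur. Math. Soc.* 7.
- Büttiker, M. (1987). Transport as a consequence of state-dependent diffusion. *Z. Phys. B* 68.
- Chen, L. H. Y. (1985). Poincaré-type inequalities via stochastic integrals. *Z. Wahrsch. Verw. Gebiete* 69.
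- Cutkosky, A., Mehta, H. (2021). High-probability bounds for non-convex stochastic optimization with heavy tails. *NeurIPS*.
- Dybiec, B., Gudowska-Nowak, E., Sokolov, I. M. (2008). Transport in a Lévy ratchet: group velocity and distribution spread. arXiv:0804.3555.
- Helffer, B., Klein, M., Nier, F. (2004). Quantitative analysis of metastability in reversible diffusion processes via a Witten complex approach. *Mat. Contemp.* 26.
- Imkeller, P., Pavlyukevich, I. (2006). First exit times of SDEs driven by stable Lévy processes. *Stochastic Process. Appl.* 116.
- Lee, S., Ramil, M., Seo, I. (2025). Eyring–Kramers law for the underdamped Langevin process. arXiv:2503.12610.
- Makras, N., Sabanis, S. (2026). Muon meets tamed Langevin. arXiv:2610.02158.
- Metzger, J., Ro, S., Tailleur, J. (2024). Revisiting the ratchet principle. arXiv:2412.07851.
- Nguyen, T. H., Şimşekli, U., Gürbüzbalaban, M., Richard, G. (2019). First exit time analysis of stochastic gradient descent under heavy-tailed gradient noise. *NeurIPS*.
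- Papanicolaou, G., Stroock, D., Varadhan, S. R. S. (1977). Martingale approach to some limit theorems. *Duke Univ. Math. Ser.* III.
- Pavlyukevich, I., Dybiec, B., Chechkin, A. V., Sokolov, I. M. (2010). Lévy ratchet in a weak noise limit. arXiv:1008.4246.
- Pusz, W., Woronowicz, S. L. (1978). Passive states and KMS states for general quantum systems. *Comm. Math. Phys.* 58.
- Reimann, P. (2002). Brownian motors: noisy transport far from equilibrium. *Phys. Rep.* 361.
- Şimşekli, U., Zhu, L., Teh, Y. W., Gürbüzbalaban, M. (2020). Fractional underdamped Langevin dynamics: retargeting SGD with momentum under heavy-tailed gradient noise. *ICML*.
- Wang, X., Oh, S., Rhee, C.-H. (2022). Eliminating sharp minima from SGD with truncated heavy-tailed noise. *ICLR*.
- Yu, D., Tao, H., Wan, Y., Luo, L., Zhang, L. (2026). Sign-based optimizers are effective under heavy-tailed noise. arXiv:2602.07425.
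- Zhen, Z., Pruessner, G. (2022). Optimal ratchet potentials for run-and-tumble particles. arXiv:2204.04070.
- Zolotarev, V. M. (1986). *One-Dimensional Stable Distributions*. AMS.

---

# SUPPLEMENTARY DOCUMENT

**Normalization.** Put $\ell=\varepsilon/\gamma$. Measuring time in units of $1/\gamma$ and position in units of $\ell$ turns (1) into the same equation with $\varepsilon=\gamma=1$ and loss $f(\ell\,\cdot)/\varepsilon$. Unless stated otherwise, we work in these units. The generator is

$$\mathcal L=\mathcal L_0-\nabla f\cdot\nabla_{\mathbf v},\qquad \mathcal L_0=A+\varphi(\mathbf v)\cdot\nabla_{\mathbf x},$$

$$Ag=-\mathbf v\cdot\nabla g+\sum_j\mathrm{p.v.}\!\int\big(g(\mathbf v+ze_j)-g(\mathbf v)\big)\,\nu(\mathrm dz).$$

**Notation.** Let $\rho(\mathbf z)=(1+|\mathbf z|^2)^{1/2}$ and $\eta=\alpha/4$. Brackets $\langle\cdot\rangle$ denote the average over velocities under $\prod_j\psi(v_j)$. Integration by parts gives $\langle\partial_jG\rangle=\langle g_\alpha'(v_j)G\rangle$. Set

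$$\sigma^2=\langle\varphi^2\rangle,\qquad\kappa=\langle\varphi'\rangle=\langle g_\alpha'\varphi\rangle>0,\qquad\lambda=\kappa/\sigma^2,\qquad w=g_\alpha'-\lambda\varphi.$$

Fix $v_*>0$ with $\varphi(v_*)>0$. Constants $c,C>0$ may change from line to line.

## 5. Proof of Proposition 1

In the original units, the flow $\dot{\mathbf x}=c\varepsilon g_\alpha'(\mathbf v)$, $\dot{\mathbf v}=-\nabla f$ preserves volume and the function $f+c\varepsilon\sum_jg_\alpha(v_j)$. Hence it preserves $\pi$. So does the Ornstein–Uhlenbeck part of (1). Alternating the two over short time steps gives processes that preserve $\pi$. These converge pathwise to (1), because the drift is globally Lipschitz and the noise is additive. ∎

## 6. The Dynamics without Force

Let $\mathrm dV_t=-V_t\,\mathrm dt+\mathrm d\mathrm L_t^\alpha$ and $X_t=\int_0^t\varphi(V_s)\,\mathrm ds$. For $k\in\mathbb R^d$, define the semigroup

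$$T_t^kg(\mathbf v)=\mathbb E_{\mathbf v}\big[e^{ik\cdot X_t}g(V_t)\big].$$

It is a tensor product over the coordinates. Let $\mathcal C^n$ be the Banach space of $C^n$ functions with finite norm $\|g\|_n=\max_{|j|\le n}\sup|\partial^jg|/\rho^\eta$, and let $\mathcal C=\bigcap_n\mathcal C^n$.

**Lemma 1.** *For each $k\ne0$ and $n\ge0$ there are $c,C>0$ such that*

$$\|T_t^kg\|_n\le Ce^{-ct}\|g\|_n,\qquad\|T_t^0g-\langle g\rangle\|_n\le Ce^{-ct}\|g\|_{n+1}.$$

*In dimension one, $m(t):=\langle T_t^{\pm1}1\rangle$ is real and satisfies*

$$m(t)=1-\tfrac12\sigma^2t^2+o(t^2)\quad(t\to0),\qquad|m(t)|\le e^{-ct^2/(1+t)}.\tag{2}$$

*Proof.* **Step 1: cancellation in dimension one.** Let $k\ne0$, and let $|T_t|(v,\cdot)$ be the total variation of the complex kernel of $T_t^k$. We claim that, for each $t>0$, its total mass is below one, uniformly for $v$ in compact sets.

Put $\delta=v_*/3$. Remove from $\mathrm L^\alpha$ the jumps of modulus greater than $\delta$. Call the remainder $\mathrm L'$, and the corresponding velocity $V'$.

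Let $\mathcal E$ be the event that exactly one jump is removed on $[0,t]$, at time $\tau$ and of size $z$. Given $\mathcal E$, the pair $(\tau,y)$ with $y=ze^\tau$ is independent of $\mathrm L'$. It has a positive density on $\{0<\tau<t,\ |y|>\delta e^\tau\}$, and

$$V_s=V_s'+\mathbf 1_{s\ge\tau}\,ye^{-s}.$$

For fixed $(\mathrm L',y)$, the endpoint $V_t$ does not depend on $\tau$. Therefore

$$|T_t|(v,\mathbb R)\le\mathbb P(\mathcal E^c)+\mathbb E\Big[\mathbf 1_{\mathcal E}\,\big|\mathbb E[e^{ikX_t}\mid\mathcal E,\mathrm L',y]\big|\Big].$$

The right side is continuous in $v$. Suppose it equals one. Then the continuous function $\tau\mapsto X_t$ is constant for almost every $(\mathrm L',y)$. Its derivative is $\varphi(V'_\tau)-\varphi(V'_\tau+z)$ almost everywhere. By Fubini's theorem, $\varphi$ would be constant outside some interval of length $2\delta$. But such an interval contains at most one of $-v_*,0,v_*$, and $\varphi$ takes distinct values at these points. This proves the claim.

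**Step 2: exponential decay.** We have $|T_1|\le T_1^0$ and $\mathbb E_v|V_1|^\eta\le e^{-\eta}|v|^\eta+b$ for some $b>0$. Choose $R$ with $(1-e^{-\eta})R^\eta\ge2b$. By Step 1, $|T_1|(v,\mathbb R)\le1-\delta'$ on $[-R,R]$ for some $\delta'>0$.

The function $Q(v)=2b/\delta'+|v|^\eta$ then satisfies $|T_1|Q\le e^{-c}Q$, as one checks separately inside and outside $[-R,R]$. Iteration gives $|T_t|(v,\mathbb R)\le Ce^{-ct}\rho(v)^\eta$.

In dimension $d$, the mass of the kernel is the product of the one-dimensional masses. For $k\neq0$ it is therefore at most $\min\{1,Ce^{-ct}\rho^\eta\}$. Also $T_t^0\rho^{2\eta}\le C+e^{-2\eta t}|\mathbf v|^{2\eta}$. The Cauchy–Schwarz inequality now gives the first bound for $n=0$.

**Step 3: derivatives.** Differentiating in the initial velocity and using the Markov property gives

$$\partial_jT_t^kg=e^{-t}T_t^k\partial_jg+ik_j\int_0^te^{-s}\,T_s^k\big(\varphi'(v_j)T_{t-s}^kg\big)\,\mathrm ds.\tag{3}$$

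The first bound follows by induction on $n$.

For $k=0$, couple $V$ with a stationary copy $\tilde V$ driven by the same noise, so that $V_t-\tilde V_t=e^{-t}(\mathbf v-\tilde V_0)$. We have

$$|g(\mathbf v+\mathbf z)-g(\mathbf v)|\le C\|g\|_1\,\rho(\mathbf v)^\eta\min\{|\mathbf z|,|\mathbf z|^\eta\}.\tag{4}$$

Since $2\eta<\alpha$, this gives the second bound for $n=0$. Formula (3) handles the derivatives.

Finally, $m(t)=\mathbb E\cos X_t$ in stationarity, which gives the expansion in (2). Step 1 gives $|m(t)|<1$ for $t>0$, and Step 2 gives exponential decay. Together with continuity, these imply the bound in (2). ∎

Define $R_kg=\int_0^\infty T_t^kg\,\mathrm dt$ for $k\ne0$, and $R_0g=\int_0^\infty(T_t^0g-\langle g\rangle)\,\mathrm dt$. These operators preserve $\mathcal C$, and

$$(A+ik\cdot\varphi)R_kg=-g+\mathbf 1_{k=0}\langle g\rangle.\tag{5}$$

Indeed, for $k\neq0$ the process $e^{ik\cdot X_t}R_kg(V_t)+\int_0^te^{ik\cdot X_s}g(V_s)\,\mathrm ds$ is a martingale. Its drift in Itô's formula must vanish, which gives (5). For $k=0$, use $g-\langle g\rangle$ in the integral.

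In dimension one, let $u=R_0\varphi$. This function is odd, and $u'=\int_0^\infty e^{-t}T_t^0\varphi'\,\mathrm dt$. Hence all derivatives of $u$ are bounded, and $\langle u'\rangle=\kappa$.

## 7. The Current Produced by Three Waves

A *triad* is a triple $\mathbf k=(k_1,k_2,k_3)$ of vectors in $\mathbb R^d$ with $k_1+k_2+k_3=0$ and $k_1,k_2$ linearly independent. Put

$$F_{\mathbf k}(\mathbf x)=2\sum_{j=1}^3\sin(k_j\cdot\mathbf x),\qquad b_k=-ik\cdot\nabla_{\mathbf v},$$

$$J(\mathbf k)=2i\sum_{(p,q,r)}\big\langle b_{k_p}R_{-k_p}b_{k_q}R_{k_r}b_{k_r}u(v_1)\big\rangle,\tag{6}$$

where the sum runs over the permutations of $(1,2,3)$.

**Lemma 2.** *The number $J(\mathbf k)$ is real. There are real trigonometric polynomials $\chi_0,\dots,\chi_3$ in $\mathbf x$, with coefficients in $\mathcal C$, that have the following property.*

*Suppose that $\nabla f=\theta(\mathbf x)\nabla F_{\mathbf k}+\mathbf r(\mathbf x)$, where $\theta$ is smooth and $|\theta|\le\Theta$. Let $\xi:\mathbb R\to\mathbb R$ be smooth with $|\xi'|\le1$, and put*

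$$H=\xi(x_1)+\xi'(x_1)\sum_{n=0}^3\theta^n\chi_n.$$

*Then, with $C=C(\alpha,\varphi,\mathbf k,d,\Theta)$,*

$$\big|\mathcal LH-J(\mathbf k)\theta^3\xi'\big|\le C\rho(\mathbf v)^\eta\big(\theta^4+|\mathbf r|+|\nabla\theta|+|\xi''|\big).\tag{7}$$

*The same holds if we add to $F_{\mathbf k}$ a smooth function of further coordinates, which occur neither in $F_{\mathbf k}$ nor in $\xi$.*

*Proof.* Let $R$ act as $R_k$ on the Fourier mode $e^{ik\cdot\mathbf x}$, and let $B=-\nabla F_{\mathbf k}\cdot\nabla_{\mathbf v}$. Both operators preserve real functions. Set $\chi_0=u(v_1)$ and $\chi_n=RB\chi_{n-1}$. By (5),

$$\mathcal L_0\chi_0=-\varphi(v_1),\qquad\mathcal L_0\chi_n=-B\chi_{n-1}+J_n,$$

where $J_n$ is the velocity average of the zero mode of $B\chi_{n-1}$.

We have $J_1=0$, because $B\chi_0$ has no zero mode. The reflection $\mathbf v\mapsto-\mathbf v$ exchanges $R_k$ with $R_{-k}$ and $b_k$ with $b_{-k}$, and it changes the sign of $u$. So the terms $\langle b_{-k}R_kb_ku\rangle$ for $k=\pm k_j$ cancel in pairs, and $J_2=0$.

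Three vectors from $\{\pm k_j\}$ sum to zero only if they form a permutation of $\pm\mathbf k$. The corresponding products of Fourier coefficients of $F_{\mathbf k}$ are $\pm i$. By the same reflection, the two signs contribute equally. Hence $J_3=J(\mathbf k)$.

The sum defining $\mathcal LH$ now telescopes:

$$\mathcal LH=\xi'\big(J_3\theta^3+\theta^4B\chi_3\big)+\sum_{n=0}^3\Big(\chi_n\,\varphi(\mathbf v)\cdot\nabla_{\mathbf x}(\xi'\theta^n)-\xi'\theta^n\,\mathbf r\cdot\nabla_{\mathbf v}\chi_n\Big).$$

This proves (7). The last assertion holds because $H$ does not depend on the velocities of the further coordinates. ∎

**Lemma 3.** *For each triad, $\ell\mapsto J(\ell\mathbf k)$ is real-analytic on $(0,\infty)$.*

*Proof.* For nonzero $k,k'$, Duhamel's formula gives

$$R_{k'}=R_k+R_k\,\big[i(k'-k)\cdot\varphi\big]\,R_{k'}.$$

Both $R_k$ and multiplication by $\varphi(v_j)$ are bounded on $\mathcal C^n$. By the Neumann series, $k\mapsto R_k$ is analytic on $\mathbb R^d\setminus\{0\}$ in the operator norm of $\mathcal C^n$. Now use (6). ∎

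## 8. A Mismatch Always Produces a Current

**Proposition 2.** *Let $\varphi$ be admissible. If $J(\mathbf k)=0$ for all triads in all dimensions, then $w\equiv0$, that is, $\varphi=g_\alpha'/\lambda$.*

*Proof.* Split the coordinates into a first block of size $M+3$ and a second block of size $N$. Write $\mathbf 1_N$ for the vector of $N$ ones. In the first block, put

$$q=(1,1,0,\mathbf 1_M),\qquad P=(0,P_2,P_3,\mathbf 0_M).$$

Take the triad

$$k_1=(q,\mathbf 0_N),\qquad k_2=(\sqrt NP,\mathbf 1_N),\qquad k_3=(-q-\sqrt NP,-\mathbf 1_N).$$

We first let $N\to\infty$ with $M$ and $P$ fixed. Abbreviate $b_j=b_{k_j}$, $R_{\pm j}=R_{\pm k_j}$ and $u=u(v_1)$. Then $b_1u=-iu'$, $b_2u=0$ and $b_3u=iu'$. Let $g=-iR_qu'$, a function of the first block that does not depend on $N$. Formula (6) becomes

$$\frac{J}{2i}=\langle b_2R_{-2}b_3g\rangle+\langle b_3R_{-3}b_2g\rangle+i\langle b_1R_{-1}b_2R_3u'\rangle+i\langle b_2R_{-2}b_1R_3u'\rangle.\tag{8}$$

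**Step 1: averaging over the second block.** For the stationary one-dimensional process, define

$$a(t)=-\mathbb E\Big[e^{\pm iX_t}\int_0^te^{-s}\varphi'(V_s)\,\mathrm ds\Big].$$

By symmetry the sign is immaterial. We have $|a(t)|\le Ct$, and $a(t)=-\kappa t+o(t)$ as $t\to0$.

Let $G$ depend only on the first block. By the tensor structure, the average of $b_{(K',\pm\mathbf 1_N)}T_t^{(K,\mp\mathbf 1_N)}G$ over the second block is

$$m(t)^N\,b_{K'}T_t^KG+Na(t)m(t)^{N-1}\,T_t^KG.\tag{9}$$

We will substitute $t=\tau/\sqrt N$. By (2),

$$m(\tau/\sqrt N)^N\to e^{-\sigma^2\tau^2/2},\qquad|m(\tau/\sqrt N)|^{N-1}\le e^{-c\tau^2/(1+\tau)}\quad(N\ge2).\tag{10}$$

**Step 2: the last two terms of (8) are bounded.** Consider the third term. The operators $b_1$ and $R_{-1}$ commute with averaging over the second block. By Lemma 1 and integration by parts, $|\langle b_qR_{-q}G\rangle|\le C\|G\|_\infty$.

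For $K=-q-\sqrt NP$, formula (3) gives $|P\cdot\nabla T_t^Ku'|\le C\sqrt Nt$, because $P\cdot\nabla u'=0$. By (9) and (10), the second-block average of $b_2R_3u'$ is therefore bounded uniformly by

$$C\int_0^\infty Nt\,|m(t)|^{N-1}\,\mathrm dt\le C.$$

Up to the factor $i$, the fourth term is the integral of $\langle b_2T_t^{-k_2}b_1T_s^{k_3}u'\rangle$ over $s,t>0$. On the second block, both $-k_2$ and $k_3$ equal $-\mathbf 1_N$, and $b_1$ does not act. The two semigroups thus combine there, and we obtain the factors in (9) with $t+s$ in place of $t$.

Derivatives of order $n$ of $e^{iK\cdot X_t}$ in the initial velocity are bounded by $C(1+|K|t)^n$. So the integrand is at most

$$C\sqrt N\,\big(1+\sqrt N(t+s)\big)^2\,|m(t+s)|^{N-1}.$$

By (10), its integral is $O(N^{-1/2})$.

**Step 3: the first two terms of (8).** Put $\omega=P\cdot\varphi(\mathbf v)$ and $\zeta=P\cdot g_\alpha'(\mathbf v)$. Let $G\in\mathcal C$ depend on the first block, and let $k=(K_N,\pm\mathbf 1_N)$ with $K_N/\sqrt N\to\pm P$. Then

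$$T_{\tau/\sqrt N}^{-K_N}G\to e^{\mp i\tau\omega}G$$

pointwise, and these functions are bounded by $C\rho^\eta$. Integrate by parts in the first term of (9), and use (10) and dominated convergence. This gives

$$\langle b_kR_{-k}G\rangle\to I_\pm(G):=\int_0^\infty e^{-\sigma^2\tau^2/2}\big\langle(\mp i\zeta-\kappa\tau)e^{\mp i\tau\omega}G\big\rangle\,\mathrm d\tau.$$

Take $G=P\cdot\nabla g$, so that $b_3g=i\sqrt NG+iq\cdot\nabla g$ and $b_2g=-i\sqrt NG$. Together with Step 2, we obtain

$$\begin{aligned}\lim_{N\to\infty}\frac{J}{2i\sqrt N}=i\big(I_+(G)-I_-(G)\big)&=\int_{\mathbb R}e^{-\sigma^2\tau^2/2}\big\langle(\zeta-i\kappa\tau)e^{-i\tau\omega}G\big\rangle\,\mathrm d\tau\\&=\frac{\sqrt{2\pi}}{\sigma}\big\langle(\zeta-\lambda\omega)e^{-\omega^2/(2\sigma^2)}G\big\rangle.\end{aligned}$$

Since $\zeta-\lambda\omega=P\cdot w(\mathbf v)$, the hypothesis implies

$$\Lambda(R_qu')=0,\qquad\text{where}\quad\Lambda(h):=\big\langle(P\cdot w)\,e^{-\omega^2/(2\sigma^2)}\,P\cdot\nabla h\big\rangle.\tag{11}$$

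**Step 4: the limit $M\to\infty$.** In dimension one, let $\beta(t)=\langle T_t^1u'\rangle$ and $h_t(v)=\mathbb E_v\cos X_t$. The function $\beta$ is bounded and continuous, with $\beta(0)=\kappa$. It is real because $u'$ is even. By the tensor structure, the real part of (11) reads

$$\int_0^\infty\beta(t)\,m(t)^M\,\Lambda\big(h_t(v_2)\big)\,\mathrm dt=0.\tag{12}$$

We have

$$h_t'(v)=-\mathbb E_v\Big[\sin X_t\int_0^te^{-s}\varphi'(V_s)\,\mathrm ds\Big].$$

Hence $|h_t'|\le Ct^2$, and $h_t'/t^2\to-\varphi\varphi'$ pointwise as $t\to0$. Multiply (12) by $M^{3/2}$, substitute $t=\tau/\sqrt M$, and use (10). Writing $\varphi_j=\varphi(v_j)$, $\varphi_j'=\varphi'(v_j)$ and $w_j=w(v_j)$, we get

$$\Big\langle(P_2w_2+P_3w_3)\,e^{-(P_2\varphi_2+P_3\varphi_3)^2/(2\sigma^2)}\,\varphi_2\varphi_2'\Big\rangle=0.\tag{13}$$

This holds for $P_2\ne0$, and by continuity for all $P_2,P_3$.

Setting $P_3=0$ gives $\langle w\varphi\varphi'e^{-c\varphi^2}\rangle=0$ for all $c>0$, and hence also for $c=0$. Differentiating (13) in $P_2$ at $P_2=0$ then gives

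$$\langle\varphi^2\varphi'\rangle\,\langle w\varphi e^{-c\varphi^2}\rangle=0\qquad(c>0).$$

The first factor equals $\langle g_\alpha'\varphi^3\rangle/3$, which is positive.

The functions $w\varphi$ and $w\varphi\varphi'$ are even, and the functions $e^{-cy^2}$ span a dense subspace of $C([0,\sup\varphi])$. So the finite signed measures $\varphi w\psi\,\mathrm dv$ and $\varphi\varphi'w\psi\,\mathrm dv$ on $(0,\infty)$ both have zero image under $\varphi$. By the change of variables formula, for almost every regular value $y>0$ of $\varphi$,

$$\sum_{\varphi(v)=y}\frac{w(v)\psi(v)}{|\varphi'(v)|}=0,\qquad\sum_{\varphi(v)=y}\operatorname{sign}(\varphi'(v))\,w(v)\psi(v)=0.\tag{14}$$

**Step 5: identification of $\varphi$.** If such a value $y$ has one preimage, then $w$ vanishes there. If it has exactly two, then $\varphi'$ has opposite signs at them. The second identity in (14) says that $w\psi$ takes the same value at both, and the first then says that this value is zero. Recall also that almost every value is regular, by Sard's theorem.

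Under (B), it follows that the analytic function $w$ has uncountably many zeros in $(0,\infty)$. Hence $w\equiv0$.

Under (A), every positive regular value has at most two preimages. So $w=0$ on the nonempty open set $\{v>0:\varphi'(v)\ne0\}$. Let $Z$ be the set of $v>0$ at which $w$ vanishes with all its derivatives. It is nonempty and closed in $(0,\infty)$.

At a point of $Z$, the function $\lambda\varphi$ has the same Taylor series as the nonconstant analytic function $g_\alpha'$. Thus $\varphi'\ne0$ on a punctured neighborhood of that point, and $w=0$ there. So $Z$ is also open, and $Z=(0,\infty)$. Since $w$ is odd, $w\equiv0$. ∎

## 9. Proof of Theorem 1

By Proposition 2, there is a triad $\mathbf k$ with $J(\mathbf k)\ne0$ in some dimension $d_1$. Since $J(-\mathbf k)=-J(\mathbf k)$, we may assume $J(\mathbf k)>0$. Let $d_0=2d_1$, and pad wave vectors with zeros when needed.

**Pathwise estimates.** Suppose $|\nabla f|\le K$. With the coupling from Lemma 1,

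$$|\mathbf v_t-\tilde V_t|\le K+e^{-t}|\mathbf v_0-\tilde V_0|.$$

Hence the laws of $\mathbf v_t$ are tight. By the ergodic theorem for $\tilde V$,

$$\limsup_{t\to\infty}\frac1t\int_0^t\rho(\mathbf v_s)^\eta\,\mathrm ds\le C_K\quad\text{almost surely.}\tag{15}$$

Since $3\eta<\alpha$, we also have $\sup_n\mathbb E\sup_{n\le t\le n+1}\rho(\mathbf v_t)^{3\eta}<\infty$.

Every test function $H$ below has velocity increments bounded as in (4), uniformly in $\mathbf x$. With $\mathbf z_t=(\mathbf x_t,\mathbf v_t)$, Itô's formula gives

$$H(\mathbf z_t)=H(\mathbf z_0)+\int_0^t\mathcal LH(\mathbf z_s)\,\mathrm ds+\mathcal M_t.\tag{16}$$

Here $\mathcal M$ is a martingale with $\mathbb E\mathcal M_t^2\le Ct$, because $\int\min\{z^2,|z|^{2\eta}\}\,\nu(\mathrm dz)<\infty$. Apply Doob's inequality on dyadic intervals for $\mathcal M$, and sum over unit intervals for $\mathbf v$. This shows that

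$$Y:=\sup_{t\ge0}\frac{\rho(\mathbf v_t)^\eta+|\mathcal M_t|}{(1+t)^{3/5}}\quad\text{satisfies}\quad\mathbb EY^2\le C,\tag{17}$$

uniformly in $\mathbf x_0$ and for $\mathbf v_0$ in bounded sets.

**Part (b).** In normalized units, take $f=\theta F_{\mathbf k}+\theta^4\rho$ with a small constant $\theta>0$, and take $\xi(x_1)=x_1$. By (7) and (15)–(17),

$$\liminf_{t\to\infty}x_1(t)/t\ge J(\mathbf k)\theta^3-C\theta^4>0\quad\text{almost surely.}$$

Since $f\ge\theta^4|\mathbf x|-6\theta$, the loss grows linearly in time. In the original units the loss is $\varepsilon f(\cdot/\ell)$. Its derivatives of orders $1,\dots,n$ are $O(\theta)$, so it suffices to take $\theta$ small.

**Part (c).** In the original units, take

$$U=\gamma\delta^4\rho(\mathbf x-Re_1),\qquad f_\varepsilon=U-\varepsilon\delta\tanh(x_1)\,F_{\mathbf k}(\mathbf x/\ell).$$

For small $\delta$ and $\ell\le\delta^4$, this loss is $1$-Lipschitz. In normalized units, apply Lemma 2 with

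$$\theta=-\delta\tanh(\ell x_1),\qquad\xi=\ell^{-1}\log\cosh(\ell x_1)\ge0.$$

It gives

$$\mathcal LH\le-J(\mathbf k)\delta^3\tanh^4(\ell x_1)+C\delta^4\rho(\mathbf v)^\eta,$$

with $C$ independent of $R$, $\delta$ and $\ell$. Also $H\ge-C\rho(\mathbf v)^\eta$.

Return to the original units. By (15)–(17), the upper time average of $\tanh^4(x_1)$ is at most $C\delta$. Fix $\delta$ so small that $|x_1|\le1$ for at least half of the time in the long run. At those times $U-\min U\ge\gamma\delta^4(R-2)$. Since $\|f_\varepsilon-U\|_\infty\le6\varepsilon\delta$, choosing $R$ large proves the claim.

**Part (a).** By Lemma 3, the set $Z=\{\ell>0:J(\ell\mathbf k)=0\}$ is countable. Choose $p>0$ that is not a ratio of two elements of $Z$. Then, for each $\ell>0$, at least one of $J(\ell\mathbf k)$ and $J(\ell p\mathbf k)$ is nonzero.

Let $\mathbf x'$ and $\mathbf x''$ be disjoint blocks of $d_1$ coordinates. In the original units, define

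$$f(\mathbf x)=\rho(\mathbf x)^{1/2}+\rho(\mathbf x)^{-1/8}\big(F_{\mathbf k}(\mathbf x')+F_{p\mathbf k}(\mathbf x'')\big).$$

This loss has bounded gradient and does not depend on $\varepsilon$ or $\gamma$.

Now fix $\varepsilon,\gamma$ and normalize. Relabel the blocks so that the first one has nonzero current $J$. We assume $J>0$. Otherwise, replace $x_1$ by $-x_1$ and $e_1$ by $-e_1$ below.

*Step 1: a positive drift far from the origin.* Apply Lemma 2 with $\theta=\varepsilon^{-1}\rho(\ell\mathbf x)^{-1/8}$ and $\xi(x_1)=x_1$. Here $|\mathbf r|\le C\rho(\mathbf x)^{-1/2}$, so

$$\mathcal LH\ge c\rho(\mathbf x)^{-3/8}-C_1\rho(\mathbf x)^{-1/2}\rho(\mathbf v)^\eta.$$

The function $\rho^\eta$ is globally $\eta$-Hölder and has bounded first and second derivatives. Hence $\mathcal L\rho(\mathbf v)^\eta\le C-\eta\rho(\mathbf v)^\eta$. It follows that

$$\tilde H=H-(2C_1/\eta)\,\rho(\mathbf x)^{-1/2}\rho(\mathbf v)^\eta$$

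satisfies $\mathcal L\tilde H\ge c\rho(\mathbf x)^{-3/8}$ for all large $|\mathbf x|$ and all $\mathbf v$, with a smaller $c$. Moreover, $|\tilde H-x_1|\le C\rho(\mathbf v)^\eta$.

*Step 2: escape from distant states.* Start in

$$O_R=\{x_1>R,\ |\mathbf x|<2R,\ |\mathbf v|<v_*+1\},$$

with $R$ large. Since $\varphi$ is bounded, $|\mathbf x_t|\le2R+Ct$. Until $x_1$ first reaches $R/2$, formulas (16) and (17) for $\tilde H$ give

$$x_1(t)\ge R+ct(R+t)^{-3/8}-CY(1+t)^{3/5}.$$

By (17), there is $y_0$, independent of $R$, with $\mathbb P(Y\le y_0)\ge1/2$. Note that $5/8>3/5$. On this event and for large $R$, the right side stays above $R/2$ and tends to infinity. Thus

$$Q(\mathbf z):=\mathbb P_{\mathbf z}(|\mathbf x_t|\to\infty)$$

is at least $1/2$ on $O_R$ for all large $R$.

*Step 3: reaching distant states.* On a finite time interval, $\mathrm L^\alpha$ stays within any prescribed distance of any continuous path from the origin with positive probability. Indeed, the contribution of the jumps below a small threshold is uniformly small with high probability, while the independent larger jumps can follow a step approximation of the path.

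Given an initial state, choose a smooth velocity path that starts at $\mathbf v_0$ and equals $v_*e_1$ from time one onward. Some continuous driving path produces this velocity. At a large time $T$, the resulting state lies in $O_R$ for a large $R$. The solution depends continuously on the driving path and on the initial state. Hence $\mathbb P_{\mathbf z}(\mathbf z_T\in O_R)$ is bounded away from zero near the given state. By the Markov property, $Q$ is bounded away from zero on compact sets.

*Step 4: conclusion.* Let $\mathcal E=\{|\mathbf x_t|\to\infty\}$. The martingale $Q(\mathbf z_t)$ converges to $\mathbf 1_{\mathcal E}$ in $L^1$. For a compact set $S$, Step 3 therefore gives $\mathbb P(\mathbf z_t\in S,\ \mathcal E^c)\to0$. Clearly $\mathbb P(\mathbf z_t\in S,\ \mathcal E)\to0$ as well. Since the laws of $\mathbf v_t$ are tight, $|\mathbf x_t|\to\infty$ in probability, and so $f(\mathbf x_t)\to\infty$ in probability. ∎

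## 10. Proof of Theorem 2

Normalization replaces $K$ by $\varepsilon K/\gamma^2$, $\nabla$ by $(\varepsilon/\gamma)\nabla$, and $\mathcal D$ by $(\varepsilon/\gamma^2)\mathcal D$. It therefore suffices to treat $\varepsilon=\gamma=1$. Let $\Pi$ denote averaging over velocities, and regard $\mathcal L$ as the generator of $\mathcal P_t$ on $L^2(\pi)$.

**Step 1: dissipation.** We use the following Poincaré inequality (Chen, 1985). If $\mathbf V$ is infinitely divisible with no Gaussian part and Lévy measure $\tilde\nu$, then

$$\operatorname{Var}G(\mathbf V)\le\int\mathbb E\big(G(\mathbf V+\mathbf z)-G(\mathbf V)\big)^2\,\tilde\nu(\mathrm d\mathbf z).$$

For the law $\prod_j\psi(v_j)$, the Lévy measure is $\nu/\alpha$ on each coordinate axis.

Let $G$ be bounded and continuous, and run FULD in stationarity. The increment of the martingale $s\mapsto\mathcal P_{t-s}G(\mathbf z_s)$ over $[0,t]$ has second moment $\|G\|^2-\|\mathcal P_tG\|^2$. This is at least the expected sum of its squared jumps. The compensation formula and the Poincaré inequality give

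$$\|G\|^2-\|\mathcal P_tG\|^2\ge\alpha\int_0^t\|(1-\Pi)\mathcal P_sG\|^2\,\mathrm ds.$$

This extends to all $G\in L^2(\pi)$ by density. Dividing by $t$ and letting $t\to0$ yields

$$2(G,\mathcal LG)\le-\alpha\|(1-\Pi)G\|^2,\qquad G\in\operatorname{Dom}\mathcal L.\tag{18}$$

**Step 2: a corrector.** For $h\in C_c^\infty(\mathbb R^d)$, put $Eh=h+\sum_ju(v_j)\partial_jh$. By Itô's formula and (4), $Eh\in\operatorname{Dom}\mathcal L$, and

$$\mathcal LEh=\sum_{i,j}\varphi(v_i)u(v_j)\,\partial_{ij}h-\sum_ju'(v_j)\,\partial_jf\,\partial_jh.$$

Since $\varphi=g_\alpha'$, we have $\langle\varphi u\rangle=\langle u'\rangle=\kappa=I_\alpha$. Also $\langle u\rangle=0$. Hence

$$\Pi Eh=h,\qquad\Pi\mathcal LEh=I_\alpha\mathcal Dh,\qquad\|Eh-h\|\le C\|\nabla h\|.\tag{19}$$

Bochner's identity gives $\|\nabla^2h\|^2\le\|\mathcal Dh\|^2+K\|\nabla h\|^2$. For $G\in C_c^\infty(\mathbb R^d)$, integration by parts gives

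$$\int|\nabla f|^2G^2\,\mathrm d\mu=\int\big(G^2\Delta f+2G\,\nabla G\cdot\nabla f\big)\,\mathrm d\mu,$$

and therefore $\|G\nabla f\|^2\le2dK\|G\|^2+4\|\nabla G\|^2$. Applying this to $G=\partial_jh$, we obtain

$$\|\mathcal LEh\|^2\le C\big(\|\mathcal Dh\|^2+K\|\nabla h\|^2\big).\tag{20}$$

The space $C_c^\infty$ is a core for the self-adjoint operator $\mathcal D$ (Bakry et al., 2014, Section 3.2), and $\mathcal L$ is closed. So $E$ maps $\operatorname{Dom}\mathcal D$ into $\operatorname{Dom}\mathcal L$, and (19)–(20) hold on $\operatorname{Dom}\mathcal D$.

**Step 3: the energy estimate.** Let $h_t=e^{I_\alpha t\mathcal D}h$ and $G_t=\mathcal P_tEh-Eh_t$. Then $G_0=0$, and

$$\partial_tG_t=\mathcal LG_t+r_t,\qquad r_t=\mathcal LEh_t-I_\alpha E\mathcal Dh_t.$$

By (19), $\Pi r_t=0$. Hence (18) and (20) give

$$\begin{aligned}\frac{\mathrm d}{\mathrm dt}\|G_t\|^2&\le-\alpha\|(1-\Pi)G_t\|^2+2\|r_t\|\,\|(1-\Pi)G_t\|\le\|r_t\|^2/\alpha\\&\le C\big(K\|\nabla h_t\|^2+\|\mathcal Dh_t\|^2+\|\nabla\mathcal Dh_t\|^2\big).\end{aligned}$$

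By the spectral theorem, the integral of the last bracket over $(0,\infty)$ is at most

$$\frac{1}{2I_\alpha}\big(K\|h\|^2+\|\nabla h\|^2+\|\mathcal Dh\|^2\big).$$

Finally, (19) and $\|\nabla h_t\|\le\|\nabla h\|$ give $\|\mathcal P_th-h_t\|\le\|G_t\|+C\|\nabla h\|$. ∎

## 11. Proof of Corollary 2

We use the original units. Fix $\delta\in(0,\Delta_W)$. Choose $h\in C_c^\infty(W)$ with $0\le h\le1$ and $h=1$ on $W\cap\{f\le\min_{\partial W}f-\delta/2\}$. Let $S=W\cap\{f\ge\min_{\partial W}f-\delta/2\}$. The functions $h-\mathbf 1_W$, $\nabla h$ and $\mathcal Dh$ vanish outside $S$, and Laplace's method gives

$$\mu(S)/\mu(W)\le Ce^{-(\Delta_W-3\delta/4)/\varepsilon}.\tag{21}$$

**(a)** A path that starts in $W\setminus S$ and leaves $W$ by time $t$ satisfies

$$\int_0^t\varepsilon\,|\nabla h(\mathbf x_s)\cdot\varphi(\mathbf v_s)|\,\mathrm ds\ge1.$$

By the invariance of $\pi$ and Markov's inequality, the exit probability is at most $(1+C\varepsilon t)\,\mu(S)/\mu(W)$. Now apply (21).

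**(b)** We have $\mathbb P(\mathbf x_t\in W)=(\mathbf 1_W,\mathcal P_t\mathbf 1_W)/\mu(W)$, and the analogous formula holds for $\mathbf y$. By (21), each of $\|h-\mathbf 1_W\|$, $\|\nabla h\|$ and $\|\mathcal Dh\|$ is at most $Ce^{-c/\varepsilon}\mu(W)^{1/2}$. The claim follows from Theorem 2.

**(c)** We use the spectral Eyring–Kramers theorem (Helffer et al., 2004; Bovier et al., 2005). Under our hypotheses and for small $\varepsilon$, it states that the spectrum of $-\mathcal D$ in $[0,\varepsilon]$ consists of two simple eigenvalues, namely $0$ and

$$\lambda_\varepsilon=(1+o(1))\,\frac{\lambda_{\mathbf s}}{2\pi}\sqrt{\frac{\det\nabla^2f(\mathbf m)}{|\det\nabla^2f(\mathbf s)|}}\;e^{-(f(\mathbf s)-f(\mathbf m))/\varepsilon}.$$

The spectral measure of $h/\|h\|$ gives mass at most $\mu(W)\to0$ to the eigenvalue $0$. It gives mass at most $\|\nabla h\|^2/\|h\|^2\to0$ to $(\varepsilon,\infty)$. Hence $\mathbb P(\mathbf y_t\in W)=e^{-\lambda_\varepsilon t}+o(1)$, uniformly in $t$. Combining this with (b) completes the proof. ∎
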